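# Expected Causal Influence in Federated Edge Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that share beliefs through a fusion center can be ranked by how much belief on the truth is lost when one agent's message is held fixed. Kayaalp, İnan, Koivunen and Sayed computed the mean log-belief ratio under this intervention for independently participating agents, and converted it into an impact score. We strengthen their theorem in two ways. First, we find the mean for every joint law of participation. Second, we evaluate the expected loss of belief itself. We determine it up to a constant factor for a rarely active agent, find its exact exponent in large networks, and give two-sided non-asymptotic bounds. For an agent that transmits with small probability $p$, the earlier score is $e^{-\Theta(1/p)}$, whereas the expected loss is $e^{-\Theta(\log^2(1/p))}$. We also correct the earlier formula for asymmetric communication, which changes the comparison between the two protocols.

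## I. Introduction

Edge devices that watch a common scene can pool their evidence by sending soft decisions to a fusion center (FC). The same link lets a faulty or hostile device distort the result. One can measure this exposure by freezing the message of one agent $m$ and recording how much belief the FC loses on the true hypothesis.

Kayaalp et al. [1] analyzed this intervention for agents that transmit at random. Their main theorem gives the steady-state mean of the FC's log-belief ratio. Their impact score substitutes that mean into the formula for the belief. The theorem requires the agents to transmit independently, and it says nothing about fluctuations around the mean. Both restrictions matter in practice.

**Application 1 (Shared links).** Sensors behind one gateway lose their connection together, and a server with limited bandwidth polls a fixed number of devices per round. Participation is dependent across agents in both cases.

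**Application 2 (Sporadic faults).** A faulty device that seldom transmits leaves the mean log-belief ratio very large. However, a short burst of its messages can erase the accumulated evidence. A score built from the mean does not detect this risk.

### A. Contributions

- We extend the main theorem of [1] to every joint law of participation (Theorem 2).
- We bound the expected causal impact from both sides, with no moment assumption beyond finite KL divergences (Theorem 3).
- Our main result is a closed form for the expected impact of a rarely active agent, accurate to a constant factor (Theorem 4). We also find the exact exponent in large networks (Theorem 5). Both results allow dependent data.
- We correct [1, Thm. 3] and show that the crossover between protocols stated in [1, Cor. 1] does not occur (Corollary 3).

Section II reviews earlier work. Sections III and IV give the model and the impact measures. Section V states the results, and Section VI works out two examples. The longer proofs are in the appendices.

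## II. Related Work

### A. Causal influence estimation

The closest work is [1], with its conference version [2]. It builds on the synchronous analysis of Kayaalp and Sayed [3], who explain that they use expected log-belief ratios in place of expected beliefs in order to obtain closed forms. To our knowledge, the expected belief under this intervention has not been evaluated before.

In gossip models with stubborn agents, Acemoglu et al. [4] obtained convergence in distribution by time reversal, and Xing and Johansson [5] proved concentration bounds.

### B. Cooperative inference

Large deviations for social learning without an intervention are studied over random networks in [6], [7]. Our backward weights follow the time-reversal method used in [4], [6], [8]. Exponents of the form $\int R(t)\,dt/t$ arise in adaptive detection and adaptive social learning [9], [10], where the discount is deterministic. Theorem 5 has a related form, but the discount here is random and depends on the agents' stale beliefs.

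The product $Q$ used below is the Laplace transform of an exponential functional of a Poisson process [11], which also appears in congestion control [12]. Small deviations of scalar geometrically weighted sums are treated in [13]. Those results do not cover the matrix recursion of the symmetric protocol. We handle it with perturbed test functions, a standard device in averaging theory [14].

**Notation.** Unless other limits are shown, vectors and sums over agents are indexed by $k\ne m$. We write $|w|$ for the $\ell_1$ norm and $y^+=\max(y,0)$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. Sums and extrema over $\theta$ run over $\theta\neq\theta^\circ$.

## III. Federated Inference

### A. Local and Global Updates

We use the protocols of [1]. There are $K\ge2$ agents and a finite set of hypotheses containing the truth $\theta^\circ$. At time $i$, agent $k$ observes $\xi_{k,i}$ and forms

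$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta)\qquad\text{(Adapt)}.\tag{1}$$

Let $q_{k,i}\in\{0,1\}$ indicate whether it transmits. With positive weights $\pi_1,\dots,\pi_K$ that sum to one, the FC computes

$$\mu_i(\theta)\propto\prod_{k=1}^K\Big(\psi_{k,i}(\theta)^{q_{k,i}}\,\mu_{i-1}(\theta)^{1-q_{k,i}}\Big)^{\pi_k}\qquad\text{(Combine)}.\tag{2}$$

### B. Two Asynchronous Protocols

Let $b_{k,i}$ indicate whether agent $k$ receives $\mu_i$. The agent sets $\mu_{k,i}=\mu_i$ if it does, and $\mu_{k,i}=\psi_{k,i}$ otherwise. The *asymmetric* protocol has $b_{k,i}=1$, and the *symmetric* protocol has $b_{k,i}=q_{k,i}$. Define

$$x_{k,i}(\theta)=\log\frac{L_k(\xi_{k,i}|\theta^\circ)}{L_k(\xi_{k,i}|\theta)},\qquad d_k(\theta)=\mathbb E\,x_{k,i}(\theta).$$

We omit the time index when referring to a generic round. The following assumption holds throughout.

**Assumption 1 (Data and participation).** The observation vectors are i.i.d. over time, with marginals $L_k(\cdot|\theta^\circ)$ and $d_k(\theta)<\infty$. The participation vectors are i.i.d. over time and independent of the data, with $p_k=\mathbb P(q_k=1)>0$ for all $K$ agents. Both may be arbitrarily dependent across agents. Initial beliefs are deterministic and positive.

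## IV. Causal Influence

The intervention replaces $\psi_{m,i}$ by a fixed positive belief $\mu^\star$ at all times. A tilde marks quantities under the intervention. Put

$$c(\theta)=\log\frac{\mu^\star(\theta^\circ)}{\mu^\star(\theta)},\qquad \widetilde\lambda_i(\theta)=\log\frac{\widetilde\mu_i(\theta^\circ)}{\widetilde\mu_i(\theta)},\qquad \Phi(\lambda)=\frac{\sum_\theta e^{-\lambda(\theta)}}{1+\sum_\theta e^{-\lambda(\theta)}}.$$

Then $1-\widetilde\mu_i(\theta^\circ)=\Phi(\widetilde\lambda_i)$. With $\widetilde\lambda_\infty=\lim_i\mathbb E\widetilde\lambda_i$, we distinguish

$$C_m=\Phi(\widetilde\lambda_\infty)\qquad\text{and}\qquad \overline C_m=\lim_{i\to\infty}\mathbb E\big[1-\widetilde\mu_i(\theta^\circ)\big].\tag{3}$$

The first is the score of [1], [3], which we call the *plug-in impact*. The second is the *expected impact*, the average belief that the FC places on wrong hypotheses. Theorem 2 shows that both limits exist.

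## V. Theoretical Results

We first recall the result to be improved.

**Theorem 1 (Independent participation [1, Thm. 4]).** *In the symmetric protocol with independent $q_1,\dots,q_K$,*

$$\widetilde\lambda_\infty(\theta)=c(\theta)+\frac1{\pi_mp_m}\sum_k\frac{\pi_kd_k(\theta)}{1-\pi_k(1-p_k)}.\tag{4}$$

For a general participation law, let $\gamma_{k\ell}=\mathbb P(b_\ell=1\mid q_k=1)$ for $1\le k\le K$ and $\ell\ne m$. For $k,\ell\ne m$, define

$$\rho_k=\frac{\pi_kp_k}{\mathbb Eb_k},\qquad \Gamma_{k\ell}=\rho_k(\gamma_{k\ell}-\gamma_{m\ell}).$$

Since $\rho_k\le\pi_k$, the absolute column sums of $\Gamma$ are at most $1-\pi_m$. Hence $I-\Gamma$ is invertible.

**Theorem 2 (Correlated participation).** *In either protocol, the vector $\widetilde\lambda_i$ converges in distribution, and*

$$\widetilde\lambda_\infty(\theta)=c(\theta)+\frac{v\cdot d(\theta)}{\pi_mp_m},\qquad v=(I-\Gamma)^{-1}\rho.\tag{5}$$

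*All entries of $v$ are positive.*

*Proof.* Appendix A. ∎

Thus the mean depends on the participation law only through its pairwise marginals.

**Corollary 1 (Closed forms).**

1. *In the symmetric protocol, let the agents $k\neq m$ form groups whose members transmit together. Let the groups and agent $m$ be mutually independent. If $\pi_{(k)}$ is the total weight of the group of $k$, then $v_k=\pi_k/(1-\pi_{(k)}(1-p_k))$.*
2. *In the symmetric protocol, let a uniformly random set of $n$ of the $K$ agents transmit. Then $v_k=\pi_k/\big(1-\pi_k\frac{K-n}{K-1}\big)$.*
3. *In the asymmetric protocol, $v_k=\pi_kp_k$ for every participation law.*

*Proof.* In case 1, $\gamma_{k\ell}-\gamma_{m\ell}$ equals $1-p_k$ within a group and zero across groups. In case 2, it equals $\frac{K-n}{K-1}$ for $k=\ell$ and zero otherwise. In case 3, it vanishes. Each stated vector solves $v=\rho+\Gamma v$. ∎

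Groups of size one recover Theorem 1. With equal weights and small equal $p_k$, merging all agents $k\ne m$ into one group multiplies $v$ by nearly $K-1$. The marginal participation probabilities are the same in both systems.

Case 3 differs from [1, Thm. 3], whose right-hand side is $p_m$ times ours. The proof there uses the coefficient $1-\pi_m$ for $\widetilde\lambda_{i-1}$, whereas (2) gives $1-\pi_mq_{m,i}$. As a check, let all agents $k\ne m$ be uninformative and let every belief start at $\mu^\star$. Then no belief ever changes, so $\widetilde\lambda_\infty=c$, while [1, Thm. 3] gives $p_mc$.

We now turn to the expected impact. Let

$$a=1-\pi_m,\qquad \alpha=\log\frac1a,\qquad Q(t)=\prod_{n\ge0}\frac1{1+a^nt},\qquad \underline\gamma=\min_{1\le k\le K,\ \ell\neq m}\gamma_{k\ell},$$

$$D(\theta)=1+\max_{k\ne m}d_k(\theta),\qquad \zeta(\theta)=\underline\gamma\sum_k\pi_kp_k\big(1-\mathbb Ee^{-x_k(\theta)/2}\big).$$

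**Theorem 3 (Non-asymptotic bounds).** *In either protocol, if $\underline\gamma>0$, then*

$$\frac12\max_\theta\, e^{-c(\theta)^+}\,Q\Big(\frac{e^{D(\theta)}-1}{p_m}\Big)^{1/(a\underline\gamma)}\ \le\ \overline C_m\ \le\ \sum_\theta e^{-c(\theta)/2}\,Q\Big(\frac{\zeta(\theta)}{p_m}\Big).\tag{6}$$

*In particular, suppose that $a,\underline\gamma,\zeta(\theta)$ stay bounded away from zero, and that $D(\theta)$, $|c(\theta)|$ and the number of hypotheses stay bounded. Then, uniformly in $K$, as $\pi_mp_m\to0$,*

$$\log\frac1{\overline C_m}\asymp\frac{\log^2(e/p_m)}{\pi_m}.\tag{7}$$

*Proof.* Appendix C. ∎

The corresponding exponent in Theorem 1 is of order $1/(\pi_mp_m)$. The plug-in score therefore greatly understates the impact of a rarely active agent.

For such an agent we can be much more precise. Call a round *complete* if $b_k=1$ for all $k\ne m$, and let $\beta$ be the probability of a complete round. In the asymmetric protocol, $\beta=1$.

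**Theorem 4 (Rarely active agent).** *Consider either protocol. Suppose that $q_m$ is independent of $(q_k)_{k\ne m}$, that $\beta>0$, and that $\mathbb Ex_k(\theta)^2<\infty$ for all $k\ne m$ and $\theta$. Suppose also that each $\theta\ne\theta^\circ$ has $d_k(\theta)>0$ for some $k\ne m$. Define*

$$\kappa(\theta)=\frac{v\cdot d(\theta)}{1+\sum_kv_k(1-\mathbb Eb_k)},\qquad \Lambda=\log\frac{\min_\theta\kappa(\theta)}{\beta p_m}.\tag{8}$$

*Then, as $p_m\to0$ with everything else fixed,*

$$\overline C_m\asymp\exp\Big(-\frac{\Lambda^2}{2\alpha}-\frac\Lambda2\Big).\tag{9}$$

*Proof.* Appendix D. ∎

In the setting of Theorem 1, both conditions on participation hold automatically, and

$$\beta=\prod_{k\ne m}p_k,\qquad \kappa(\theta)=\frac{\sum_k\frac{\pi_kd_k(\theta)}{1-\pi_k(1-p_k)}}{1+\sum_k\frac{\pi_k(1-p_k)}{1-\pi_k(1-p_k)}}.$$

Formula (9) separates the roles of the parameters:

- The leading term of the exponent, $\log^2(1/p_m)/(2\alpha)$, depends only on $p_m$ and $\pi_m$.
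- The data, the other agents' participation and the protocol change $\overline C_m$ by a power of $p_m$.
- The imposed belief $\mu^\star$ changes it by at most a constant factor.

The same leading term governs wrong decisions. Let $P_e$ be the probability, under the limit law of Theorem 2, that some wrong hypothesis receives at least as much belief as $\theta^\circ$.

**Corollary 2 (Decision errors).** *In the setting of Theorem 4, suppose that $c(\theta)<0$ for some $\theta$ and that $\mathbb P(q_k=0\text{ for all }k\ne m)>0$. Then*

$$\log(1/P_e)\sim\frac{\log^2(1/p_m)}{2\alpha}.$$

*Proof.* Appendix D. ∎

An agent can also have little influence because it is one of many. For this regime, define

$$\sigma=\sum_k\pi_k(1-p_k),\quad X(\theta)=\frac{\sum_k\pi_kx_k(\theta)}{1+\sigma}\qquad\text{(symmetric)},$$

$$\sigma=0,\quad X(\theta)=\sum_k\pi_kq_kx_k(\theta)\qquad\text{(asymmetric)}.$$

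Let $R_\theta(t)=-\log\mathbb Ee^{-tX(\theta)}$, and put

$$\Psi(y)=\log\Big(1+\frac{e^y-1}{p_m}\Big),\qquad F_\theta(s)=(1+\sigma)\int_0^s\frac{\Psi(R_\theta(t))}{t}\,dt.\tag{10}$$

**Theorem 5 (Large networks).** *Consider a sequence of systems with a fixed hypothesis set, independent $q_1,\dots,q_K$, and $\max_{1\le k\le K}\pi_k\to0$. Suppose that $p_1,\dots,p_K\ge\underline p$ for a fixed $\underline p>0$, and that $|c(\theta)|$ and $\mathbb Ee^{2|x_k(\theta)|}$ are uniformly bounded. Then, in either protocol,*

$$\pi_m\log\frac1{\overline C_m}=\min_\theta F_\theta(1)+o(1).\tag{11}$$

*Proof.* Appendix E. ∎

Replacing $\Psi(y)$ and $R_\theta(t)$ by their upper bounds $y/p_m$ and $t\,\mathbb EX(\theta)$ turns $F_\theta(1)$ into $\rho\cdot d(\theta)/p_m$. Up to $o(1)$, this is the plug-in exponent for $\theta$. The first replacement ignores bursts of agent $m$. The second ignores the randomness that remains after the data are pooled.

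**Corollary 3 (Comparison of the protocols).**

1. *With independent participation, $C_m^{\rm sym}\le C_m^{\rm asym}$ for every $\mu^\star$.*
2. *If the symmetric system satisfies the assumptions of Theorem 4, then as $p_m\to0$,*
$$\overline C_m^{\rm sym}/\overline C_m^{\rm asym}=O\big(p_m^{\,2\log(1/p_{\max})/\alpha}\big),\qquad p_{\max}=\max_{k\ne m}p_k.$$
3. *In the setting of Theorem 5, $F_\theta^{\rm sym}(1)\ge F_\theta^{\rm asym}(1)$.*

*Proof.* Appendix F. ∎

In each of these comparisons the symmetric protocol is at least as robust, however strong the misinformation. The threshold in [1, Cor. 1] comes from the extra factor $p_m$ discussed after Corollary 1.

## VI. Worked Examples

### A. A sporadic fault

Take $K=2$ with equal weights and two hypotheses. Let the other agent have $p_k=1/2$, $d_k=1$ and a log-likelihood ratio of finite variance, with independent participation. In the symmetric protocol, $v_k=2/3$ and $\kappa=\beta=1/2$. As $p_m\to0$,

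$$C_m\asymp e^{-4/(3p_m)},\qquad \overline C_m\asymp p_m^{(1+\log_2(1/p_m))/2}.$$

In the asymmetric protocol, $\kappa=1/4$ and $\beta=1$. The expected impact is then larger by a factor of order $p_m^{-2}$.

### B. Correlated sensors

Take equal weights, full participation and $K\to\infty$. Let the observations be jointly Gaussian with unit variance, a common mean shift between the two hypotheses, and pairwise correlation $\varrho\in[0,1]$. If $d$ is the common KL divergence, then $R(t)\to d\,t(1-\varrho t)$. The exponent (11) tends to $d(1-\varrho/2)$, while the plug-in exponent tends to $d$ for every $\varrho$. Confounding in the data can therefore halve the true exponent without changing $C_m$.

## VII. Conclusion

We extended the formula of [1] to arbitrary dependence among the agents' transmissions, and evaluated the expected loss of belief that its score stands in for. The two measures differ sharply for rarely active agents and for correlated data.

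All results assume that participation is i.i.d. over time. Theorem 4 leaves a bounded factor undetermined and requires complete rounds to be possible. When $\pi_m\to0$ with $K$ fixed, Theorem 3 gives only the order of the exponent.

## Appendix A: Proof of Theorem 2

Fix $\theta$ and drop it from the notation. Let $y_{0,i}=\widetilde\lambda_i-c$, and let $y_{k,i}$ be the log-belief ratio of $\widetilde\mu_{k,i}$ minus $c$. By (1) and (2),

$$\begin{aligned}y_{0,i}&=\Big(1-\sum_{k=1}^K\pi_kq_{k,i}\Big)y_{0,i-1}+\sum_k\pi_kq_{k,i}(y_{k,i-1}+x_{k,i}),\\ y_{k,i}&=b_{k,i}\,y_{0,i}+(1-b_{k,i})(y_{k,i-1}+x_{k,i}).\end{aligned}\tag{A1}$$

**Backward weights.** Fix $i$. In the variables $q,b,x$, relabel rounds $i,i-1,\dots,1$ as $j=1,2,\dots,i$. This does not change their joint law. Starting from $S_0=1$ and $w_0=0$, define

$$\begin{aligned}u_j&=S_{j-1}-\sum_k(1-b_{k,j})w_{k,j-1},\\ w_{k,j}&=(1-b_{k,j})w_{k,j-1}+\pi_kq_{k,j}u_j,\\ S_j&=S_{j-1}-\pi_mq_{m,j}u_j.\end{aligned}\tag{A2}$$

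These relations imply

$$S_j-\sum_kw_{k,j}=u_j\Big(1-\sum_{k=1}^K\pi_kq_{k,j}\Big).\tag{A3}$$

Since $q_k=1$ implies $b_k=1$, induction shows that $z_j=(S_j,w_j)$ stays in

$$\mathcal Z=\{(S,w):\ 0<S\le1,\ \ 0\le w_k\le\pi_k,\ \ |w|\le S\},$$

with $0\le u_j\le S_{j-1}$ and $aS_{j-1}\le S_j\le S_{j-1}$. Repeated substitution of (A1) gives

$$y_{0,i}=\sum_{l=1}^jw_l\cdot x_l+(S_j-|w_j|)\,y_{0,i-j}+\sum_kw_{k,j}\,y_{k,i-j}.\tag{A4}$$

In the induction step, $u_j$ is the total coefficient of $y_{0,i-j+1}$ after the second line of (A1) has been applied.

From now on we run (A2) on an infinite i.i.d. sequence. Then $z_j$ is a Markov chain on $\mathcal Z$. It is independent of the data and does not depend on $\theta$.

**Convergence.** We have $u_{j+1}\ge S_j-|w_j|$, and (A3) gives $S_{j-1}-|w_j|\ge\pi_mu_j$. Hence, from any starting state,

$$\begin{aligned}\mathbb E[S_{j-1}-S_{j+1}]&\ge\mathbb E[S_{j-1}-S_j]+\pi_mp_m\,\mathbb E[S_j-|w_j|]\\&\ge\pi_mp_m\,\mathbb E[S_{j-1}-|w_j|]\ \ge\ \pi_m^2p_m\big(\min_kp_k\big)\,\mathbb ES_{j-1}.\end{aligned}$$

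So $\mathbb ES_j$ decays geometrically, and $S_j\downarrow0$ almost surely.

Since $\mathbb Ee^{-x_k}\le1$, we have $\mathbb E(-x_k)^+\le1$ and $\mathbb Ex_k^+\le D$. Therefore

$$Y=\sum_{j\ge1}w_j\cdot x_j$$

converges almost surely and in $L^1$. At $j=i$, the last two terms of (A4) are $O(S_i)$. Thus $\widetilde\lambda_i$ converges in distribution to $c+Y$, jointly over $\theta$, and the means converge.

**The mean.** Write $\mathbb E_z$ for expectation from the state $z=(S,w)$. For $1\le k\le K$,

$$\mathbb E_z[u_1\mid q_{k,1}=1]=S-\sum_\ell(1-\gamma_{k\ell})w_\ell\ \ge\ \underline\gamma S.\tag{A5}$$

Starting from $z_0=(1,0)$, let $W=\sum_{j\ge0}\mathbb Ew_j$ and $U_k=\sum_{j\ge1}\mathbb E[u_j\mid q_{k,j}=1]$. Summing the expectations of the last two lines of (A2) gives

$$W_k=\rho_kU_k,\qquad 1=\pi_mp_mU_m.$$

By (A5), $U_k-U_m=\sum_\ell(\gamma_{k\ell}-\gamma_{m\ell})W_\ell$. Hence $W=\rho/(\pi_mp_m)+\Gamma W$, so $W=v/(\pi_mp_m)$. Formula (5) follows from $\mathbb EY=W\cdot d$. Finally, $W_k\ge\mathbb Ew_{k,1}=\pi_kp_k>0$. ∎

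## Appendix B: Auxiliary Results

### A. Averaging over the data

For $w\ge0$ with $|w|\le1$, let $r(w)=-\log\mathbb Ee^{-w\cdot x}$. This function is concave, and $r(w)\le w\cdot d$ by Jensen's inequality. For $0<s\le1$ and $|w|\le s$, convexity of the exponential gives

$$e^{-r(w)}\le1-\sum_k\frac{w_k}s\big(1-\mathbb Ee^{-sx_k}\big).\tag{B1}$$

Here $\mathbb Ee^{-sx_k}\le1$, with strict inequality if $s<1$ and $d_k>0$. In particular $r\ge0$, whatever the dependence among the observations.

For $0<s\le 1$, define

$$\phi_s(z)=\mathbb E_z\exp\Big(-\sum_{j\ge1}r(sw_j)\Big),\qquad J=\mathbb E\min(1,e^{-Y}).$$

Let $Y_n$ be the $n$th partial sum of $Y$. Conditioning on the participation sequence shows that $\mathbb Ee^{-sY_n}\downarrow\phi_s(z_0)$. By Fatou's lemma, $\mathbb Ee^{-sY}\le\phi_s(z_0)$. We also have

$$\tfrac12\max_\theta\min(1,e^{-\lambda(\theta)})\le\Phi(\lambda)\le\sum_\theta e^{-s\lambda(\theta)}.$$

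It follows that

$$\tfrac12\max_\theta e^{-c^+}J\ \le\ \overline C_m\ \le\ \sum_\theta e^{-sc}\,\phi_s(z_0),\tag{B2}$$

where $c$, $J$ and $\phi_s$ depend on $\theta$.

### B. A comparison principle

**Lemma 1.** *Assume $\underline\gamma>0$, and let $0\le\nu(w)\le D|w|$. Define*

$$\phi(z)=\mathbb E_z\,e^{-\sum_{j\ge1}\nu(w_j)},\qquad \mathcal Tf(z)=\mathbb E_z\big[e^{-\nu(w_1)}f(z_1)\big].$$

*Then*

$$\exp\Big(-\frac{DS}{\pi_mp_m\underline\gamma}\Big)\le\phi(z)\le1.\tag{B3}$$

*Further, let $0<\eta<\bar S\le1$, and let $f$ be positive and bounded on $\{a\eta<S\le\bar S\}$. If $\mathcal Tf\le f$ on $\{\eta<S\le\bar S\}$, then on that set*

$$\phi\le f\cdot\sup_{a\eta<S\le\eta}\frac{\phi}{f}.$$

*If instead $\mathcal Tf\ge f$, the reverse inequality holds with the infimum.*

*Proof.* By (A5), $\mathbb E_zS_j\le(1-\pi_mp_m\underline\gamma)^jS$. Jensen's inequality gives (B3).

Let $\tau$ be the first $j$ with $S_j\le\eta$. It is almost surely finite, and $S_\tau>a\eta$. The process $e^{-\sum_{l\le j\wedge\tau}\nu(w_l)}f(z_{j\wedge\tau})$ is a bounded supermartingale in the first case and a bounded submartingale in the second. Apply optional stopping and compare with the strong Markov identity $\phi(z)=\mathbb E_z[e^{-\sum_{l\le\tau}\nu(w_l)}\phi(z_\tau)]$. ∎

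### C. The product $Q$

The function $Q$ is decreasing and satisfies $Q(at)=(1+t)Q(t)$. Its logarithm is convex in $t$ and concave in $\log t$. For $0\le y\le1$, interpolation between $t$ and $at$ therefore gives

$$(1+t)^{ay}\le\frac{Q((1-\pi_my)t)}{Q(t)}\le(1+t)^y.\tag{B4}$$

The left inequality uses $-\log(1-\pi_my)/\alpha\ge\pi_my/\alpha\ge ay$.

Comparing the sum $-\log Q(t)$ with an integral gives

$$0\le-\log Q(t)-\frac1\alpha\int_0^t\frac{\log(1+y)}y\,dy\le\log(1+t).\tag{B5}$$

Finally, $0\le\log(1+e^y)-y^+\le e^{-|y|}$. Hence, for fixed $\alpha$ and $\Lambda\ge0$,

$$-\log Q(e^\Lambda)=\sum_{n\ge0}(\Lambda-n\alpha)^++O(1)=\frac{\Lambda^2}{2\alpha}+\frac\Lambda2+O(1).\tag{B6}$$

## Appendix C: Proof of Theorem 3

**Upper bound.** Take $\nu(w)=r(w/2)$ and $f(z)=Q(\zeta S/p_m)$. By (A5), $\mathbb E_zw_{k,1}\ge\pi_kp_k\underline\gamma S$. Applying (B1) with $s=1/2$ gives $\mathbb E_ze^{-\nu(w_1)}\le1-\zeta S$. By (B4),

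$$f(z_1)\le f(z)\,(1+q_{m,1}\zeta S/p_m).$$

Since $e^{-\nu}\le1$, we obtain $\mathcal Tf/f\le(1-\zeta S)+\zeta S=1$.

Both $\phi$ and $f$ tend to one uniformly as $S\to0$. Lemma 1 with $\eta\to0$ therefore gives $\phi_{1/2}(z_0)\le Q(\zeta/p_m)$.

**Lower bound.** We have $\min(1,e^{-Y})\ge\exp(-\sum_jw_j\cdot x_j^+)$. Jensen's inequality, conditional on participation, shows that $J\ge\phi(z_0)$ for $\nu(w)=D|w|$.

Let $t=(e^D-1)/p_m$ and $f(z)=Q(tS)^{1/(a\underline\gamma)}$. When $q_{m,1}=1$, (B4) gives

$$f(z_1)/f(z)\ge(1+tS)^{u_1/(\underline\gamma S)}.$$

By (A5) and Jensen's inequality, the conditional mean of the right side is at least $1+tS$. Hence

$$\mathcal Tf/f\ge e^{-DS}\big(1+(e^D-1)S\big)\ge1,$$

where the last step uses convexity on $[0,1]$. Lemma 1 with $\eta\to0$ gives $J\ge f(z_0)$.

The two bounds and (B2) prove (6). Relation (7) follows from (B5), since $\alpha\asymp\pi_m$ when $a$ is bounded away from zero. ∎

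## Appendix D: Proofs of Theorem 4 and Corollary 2

Fix $\theta$ and write $p=p_m$. Implied constants do not depend on $p$ or on the state. Since $q_m$ is independent of the other agents, $\gamma_{m\ell}=\mathbb Eb_\ell$ and $\underline\gamma\ge\beta$. Moreover, $v$ and $\kappa>0$ do not depend on $p$.

### Step 1: A linear corrector

We first claim that, as $w\to0$ with $w\ge0$,

$$r(w)=w\cdot d+O\big((w\cdot d)^2\big).\tag{D1}$$

Coordinates with $d_k=0$ have $x_k=0$ almost surely and can be deleted. On the remaining coordinates, $|w|\asymp w\cdot d$. Put $\bar x=w\cdot x/|w|$. For $|w|\le1/2$, Taylor's formula gives

$$|e^{-w\cdot x}-1+w\cdot x|\le|w|^2\bar x^2\max(1,e^{-\bar x/2})=O\big(|w|^2(\bar x^2+e^{-\bar x})\big).$$

The means of $\bar x^2$ and $e^{-\bar x}$ are bounded by convexity. This proves (D1). In particular, $r(2w)\ge r(w)$ for small $|w|$.

Next, let

$$G_{k\ell}=\rho_k(1-\gamma_{k\ell}),\qquad \omega=\frac{v}{1+\sum_kv_k(1-\mathbb Eb_k)},$$

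so that $\kappa=\omega\cdot d$. From $G_{k\ell}+\Gamma_{k\ell}=\rho_k(1-\mathbb Eb_\ell)$ and $(I-\Gamma)v=\rho$, we get

$$(I+G)\,\omega=\rho.\tag{D2}$$

The column sums of $G$ are at most $a<1$, so $A=\operatorname{diag}(\mathbb Eb_k)(I+G)$ is invertible. By (A2), (A5) and (D2),

$$\mathbb E_zw_1=w+A(S\omega-w).$$

With $g=(A^{\mathsf T})^{-1}d-d$, this yields

$$\mathbb E_z[w_1\cdot(d+g)]=w\cdot g+\kappa S.\tag{D3}$$

The identity also holds conditionally on $q_{m,1}=0$, because $w_1$ is independent of $q_{m,1}$.

### Step 2: Balanced states

In the symmetric protocol, call $z$ *balanced* if $\pi_m\pi_kS\le w_k\le\pi_kS$ for all $k\neq m$. In the asymmetric protocol, call every state balanced. Let $\chi(z)$ equal one at unbalanced states and zero otherwise. Put $\delta=\pi_m\min_{k\ne m}\pi_k$. We need two facts:

- We have $\mathbb E_z[\chi(z_1)\mid q_{m,1}=0]\le(1-\beta)\chi(z)$.
- If $z$ is balanced and the round is incomplete, then $u_1\le(1-\delta)S$.

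Both are trivial in the asymmetric protocol, so consider the symmetric one. Suppose that $q_{m,1}=0$. Then $S_1=S$, and each $w_{k,1}$ equals $w_k$ or $\pi_ku_1$. From a balanced state, $\pi_mS\le u_1\le S$, so balance is preserved. From any state, a complete round gives $w_{k,1}=\pi_kS$, which is balanced. This proves the first fact.

For the second fact, some agent $k\ne m$ has $b_k=0$. Then $u_1\le S-w_k\le(1-\delta)S$.

### Step 3: Small values of $S$

We show that there are an integer $n$ and a constant $M$, both independent of $p$, such that

$$\phi_1(z)\asymp Q\Big(\frac{\kappa S}{\beta p}\Big)\qquad\text{for }Mp<S\le a^n.\tag{D4}$$

Define the following functions of $S$:

$$t=\frac{\kappa S}{\beta p},\qquad \varepsilon=S^{1/2}+t^{-\delta/2},\qquad h=\exp\big(S^{1/2}-t^{-\delta/2}\big).$$

Taking $n$ and $M$ large makes $\varepsilon$ as small as we wish on $aMp<S\le a^n$. In that range $t\ge1$, and $S^2$, $p$ and $St^{-\delta}$ are all $O(S\varepsilon^2)$. The function $h$ is increasing, and $h(aS)/h(S)=e^{-\Delta}$ with

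$$\Delta=(1-a^{1/2})S^{1/2}+(a^{-\delta/2}-1)\,t^{-\delta/2}\asymp\varepsilon.$$

We apply Lemma 1 with $\nu=r$ and the test functions

$$f_\pm=Q(t)\,h^{\pm1}H_\pm,\qquad H_-=1-g\cdot w,\qquad H_+=H_-+\frac{4\kappa}{\beta^2}S\chi.$$

For large $n$, both $H_\pm$ lie in $[1/2,2]$. We split $\mathcal Tf_\pm(z)/(Q(t)h^{\pm1})$ according to the type of the round.

*Agent $m$ is silent.* Here $S_1=S$. By (D1) and (D3), the contribution for $f_-$ is

$$H_--\kappa S+O(S^2+p).$$

By the first fact of Step 2, the contribution for $f_+$ is at most

$$H_+-\kappa S-\frac{4\kappa}\beta S\chi+O(S^2+p).$$

*Agent $m$ transmits in a complete round.* This has probability $p\beta$, and $S_1=aS$. The contribution is

$$p\beta(1+t)\,e^{\mp\Delta}(1+O(S))=\kappa S\,e^{\mp\Delta}+O(S^2+p).$$

*Agent $m$ transmits in an incomplete round.* For $f_-$, the contribution is nonnegative. For $f_+$, use (B4), the monotonicity of $h$, and the second fact of Step 2. The contribution is at most

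$$2p\big[(1+t)\chi+(1+t)^{1-\delta}\big]\le\frac{4\kappa}\beta S\chi+O(St^{-\delta}).$$

When the three contributions are added, the terms $\pm\frac{4\kappa}{\beta}S\chi$ cancel. We obtain

$$\frac{\mathcal Tf_+}{Q(t)h}\le H_+-\kappa S(1-e^{-\Delta})+O(S\varepsilon^2),$$

$$\frac{\mathcal Tf_-}{Q(t)h^{-1}}\ge H_-+\kappa S(e^\Delta-1)-O(S\varepsilon^2).$$

Since $\Delta\asymp\varepsilon$, we can fix $n$ and $M$ so that $\mathcal Tf_+\le f_+$ and $\mathcal Tf_-\ge f_-$ on $Mp<S\le a^n$. We also take $n$ large enough that $r(2w)\ge r(w)$ for $|w|\le a^n$.

On the strip $aMp<S\le Mp$, we have $f_\pm\asymp1$, and (B3) gives $\phi_1\asymp1$. Since $f_\pm\asymp Q(t)$ throughout, Lemma 1 with $\eta=Mp$ proves (D4).

### Step 4: The initial rounds

Let $t_1=\kappa/(\beta p)$, and take $p$ so small that $Mp<a^{n+1}$. The identity $Q(at)=(1+t)Q(t)$ gives

$$p^l\,Q(a^lt_1)\asymp Q(t_1)\qquad\text{for }l=n,\,n+1.\tag{D5}$$

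*Upper bound.* Since $|w_1|\le a$, we may apply (B1) with $s=a$. Together with (A5), this gives $\mathbb E_ze^{-r(w_1)}\le1-\zeta'S$ for a constant $\zeta'>0$.

Let $T_1<T_2<\cdots$ be the indices $j$ with $q_{m,j}=1$. The value of $S$ is constant before $T_1$, and $q_m$ is independent of the other agents. Therefore

$$\mathbb E_z\,e^{-\sum_{j\le T_1}r(w_j)}\le\sum_{j\ge1}p\,(1-\zeta'S)^{j-1}=\frac p{\zeta'S}.$$

Starting from $z_0$, we have $S_{T_l}\ge a^l$. The strong Markov property then gives

$$\mathbb E\,e^{-\sum_{j\le T_l}r(w_j)}=O(p^l)\qquad\text{for }l\le n+1.$$

Let $\tau$ be the first $j$ with $S_j\le a^n$. Either $\tau=T_n$ and $S_\tau=a^n$, or $\tau\ge T_{n+1}$ and $S_\tau>a^{n+1}$. Applying (D4) at time $\tau$, and then (D5), yields

$$\phi_1(z_0)=O\big(p^nQ(a^nt_1)+p^{n+1}Q(a^{n+1}t_1)\big)=O(Q(t_1)).$$

*Lower bound.* With probability $(p\beta)^n$, the first $n$ rounds are all complete and have $q_m=1$. On this event $S_n=a^n$.

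Write $Y=Y_n+Y'$. The two terms are independent given the participation sequence $q$, and

$$\min(1,e^{-Y})\ge\min(1,e^{-Y_n})\,\min(1,e^{-Y'}).$$

By Jensen's inequality, the first factor has conditional mean at least $e^{-nD}$.

For the second factor, use $\min(1,y)\ge y-y^2/4$ together with $r(2w_j)\ge r(w_j)$ for $j>n$. Applying these to partial sums and passing to the limit gives

$$\mathbb E[\min(1,e^{-Y'})\mid q]\ge\tfrac34\,e^{-\sum_{j>n}r(w_j)}.$$

By (D4) and (D5), $J$ is at least a positive constant times $Q(t_1)$.

The two bounds and (B2) give

$$\overline C_m\asymp\max_\theta Q\Big(\frac{\kappa(\theta)}{\beta p}\Big)=Q(e^\Lambda).$$

Theorem 4 now follows from (B6). ∎

### Proof of Corollary 2

On the error event, $\Phi\ge1/2$. Hence $P_e\le2\overline C_m$.

For the other direction, take $\theta$ with $c<0$. Step 4 gives $\log(1/J)\le(1+o(1))\log^2(1/p)/(2\alpha)$. With $y=\log(2/J)$,

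$$\mathbb P(Y<y)\ge J-e^{-y}=J/2.$$

Choose $l=O(\log\log(1/p))$ such that $a^ly\le|c|$. Let $\beta_0=\mathbb P(q_k=0\text{ for all }k\neq m)$. With probability $(p\beta_0)^l$, agent $m$ transmits alone in each of the first $l$ rounds, and then $z_l=(a^l,0)$. Since (A2) is linear, the conditional law of $Y$ on this event is the unconditional law of $a^lY$. Thus $P_e\ge(p\beta_0)^lJ/2$. The result follows because $l\log(1/p)=o(\log^2(1/p))$. ∎

## Appendix E: Proof of Theorem 5

Fix $\theta$. In this appendix, $C$ denotes constants that depend only on the bounds in the theorem. Note that $\underline\gamma\ge\underline p$ and $D\le C$.

By convexity, $\mathbb Ee^{-2w\cdot x}\le C$ for $w\ge0$ with $|w|\le1$. Also, $\mathbb Ee^{-w\cdot x}\ge e^{-D}$. The Cauchy–Schwarz inequality then gives $|\partial r/\partial w_k|\le C$, so $r$ is $C$-Lipschitz in $\ell_1$.

Similarly, $R$ is $C$-Lipschitz on $[0,1]$. It is nonnegative, with $R(0)=0$. Hence $0\le F'\le C$. Moreover, $F'$ is Lipschitz on every interval bounded away from zero, uniformly along the sequence.

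### Step 1: Contraction of the stale weights

Put $\bar u=S/(1+\sigma)$. In the symmetric protocol, define

$$e_k=w_k-\bar u\,\pi_k,\qquad V(z)=\sum_k\frac{|e_k|}{p_k}.$$

Then $|e_k|\le\pi_k$ and $V\le1/\underline p$. From (A2),

$$u_1-\bar u=-\sum_k(1-p_k)e_k+\sum_k(q_k-p_k)w_k,$$

$$w_{k,1}-\bar u\pi_k=(1-q_k)e_k+q_k\pi_k(u_1-\bar u).$$

Introduce the error term

$$\mathcal E=\Big|\sum_k(q_k-p_k)w_k\Big|+\Big|\sum_k\frac{q_k-p_k}{p_k}|e_k|\Big|+\Big|\sum_k\frac{q_k-p_k}{p_k}\pi_k\Big|+\frac{\pi_m}{\underline p}.$$

Each of the three sums is centered and bounded by $1/\underline p$. By independence, each has variance at most $\max_k\pi_k/\underline p^2$. Hence $\mathcal E\le C$, and $\mathbb E_z\mathcal E\to0$ uniformly in $z$.

We have $|u_1-\bar u|\le1$, and $\bar u$ changes by at most $\pi_m$ in one step. The two identities therefore give

$$|u_1-\bar u|\le V+\mathcal E,\qquad |w_1-\bar u\pi|\le2V+\mathcal E,\tag{E1}$$

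$$V(z_1)\le\sum_k\frac{1-p_k}{p_k}|e_k|+\sum_k(1-p_k)|e_k|+\mathcal E\le(1-\underline p^2)V(z)+\mathcal E.\tag{E2}$$

In the asymmetric protocol, set $V=0$.

### Step 2: The Laplace exponent

Fix $s\in(0,1]$ and $\eta\in(0,1)$. We apply Lemma 1 with $\nu(w)=r(sw)$ and

$$f_\pm(z)=\exp\Big(-\frac{F(sS)\mp\eta S}{\pi_m}\pm BV(z)\Big),$$

where $B$ is a constant chosen below. Uniformly over $S>\eta$,

$$\log\frac{e^{-\nu(w_1)}f_\pm(z_1)}{f_\pm(z)}=-r(sw_1)+q_mu_1\big(sF'(sS)\mp\eta\big)\pm B\big(V(z_1)-V(z)\big)+o(1).$$

Write $R=R(sS)$. By (10), $\bar u\,sF'(sS)=\Psi(R)$.

In the symmetric protocol, $r(s\bar u\pi)=R$. By (E1), the first two terms on the right differ from $-R+q_m(\Psi(R)\mp\eta\bar u)$ by at most $C(V+\mathcal E)$. Choose $B=C/\underline p^2$. Then (E2) absorbs the error $CV$ for either sign. The remaining error is a bounded multiple of $\mathcal E$, whose mean tends to zero. Hence

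$$\frac{\mathcal Tf_+}{f_+}\le e^{-R}\big(1-p_m+p_me^{\Psi(R)-\eta\bar u}\big)+o(1),$$

$$\frac{\mathcal Tf_-}{f_-}\ge e^{-R}\big(1-p_m+p_me^{\Psi(R)+\eta\bar u}\big)-o(1).$$

The same bounds hold in the asymmetric protocol. There $u_1=\bar u=S$, the vector $w_1$ is independent of $q_m$, and $\mathbb E_ze^{-r(sw_1)}=e^{-R}$.

By the definition of $\Psi$, we have $e^{-R}(1-p_m+p_me^{\Psi(R)})=1$. Also $\Psi(R)\ge R$ and $\bar u\ge\eta/2$. Thus the first main term is below one, and the second is above one, by at least $\underline p(1-e^{-\eta^2/2})$. Far enough along the sequence, $\mathcal Tf_+\le f_+$ and $\mathcal Tf_-\ge f_-$ on $\{S>\eta\}$.

On the strip $a\eta<S\le\eta$, both $|\pi_m\log f_\pm|$ and $|\pi_m\log\phi_s|$ are at most $C\eta+o(1)$. The second bound comes from (B3). Applying Lemma 1 and then letting $\eta\to0$ gives

$$\pi_m\log\phi_s(z_0)=-F(s)+o(1).\tag{E3}$$

### Step 3: The expected impact

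By (B2) and (E3) with $s=1$,

$$\pi_m\log(1/\overline C_m)\ge\min_\theta F_\theta(1)-o(1).$$

For the converse, fix $0<s<1$ and $y>0$. Considering the cases $Y_n\ge-y$ and $Y_n<-y$ shows that

$$e^{-sY_n}\le e^y\min(1,e^{-Y_n})^s+e^{-(1-s)y}e^{-Y_n}.$$

Take expectations, use Jensen's inequality, and let $n\to\infty$. This gives

$$\phi_s(z_0)\le e^yJ^s+e^{-(1-s)y}\phi_1(z_0).$$

Set $y=\eta/\pi_m$. Since $F(1)\ge F(s)$, (E3) shows that the last term is $o(\phi_s(z_0))$. Therefore

$$\pi_m\log(1/J)\le\frac{F(1)+\eta}s+o(1).$$

Let $\eta\to0$ and $s\to1$, recalling that $F(1)\le C$. The lower bound in (B2) completes the proof. ∎

## Appendix F: Proof of Corollary 3

**Part 1.** By Corollary 1, $v_k^{\rm sym}\ge\pi_k\ge\pi_kp_k=v_k^{\rm asym}$. The claim follows because $\Phi$ is decreasing in each coordinate.

**Part 2.** In the symmetric protocol, (D2) reads

$$\omega_k=\pi_k\Big(1-\sum_\ell(1-\gamma_{k\ell})\omega_\ell\Big).$$

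Since $\omega\ge0$, this gives $|\omega|\le1$, and hence $\omega_k\ge\pi_k\min_\ell\gamma_{k\ell}\ge\pi_k\beta/p_k$. Consequently,

$$\frac{\kappa^{\rm sym}}\beta\ge\sum_k\frac{\pi_kd_k}{p_k}\ge\frac1{p_{\max}^2}\sum_k\pi_kp_kd_k=\frac{\kappa^{\rm asym}}{p_{\max}^2}.$$

So $\Lambda^{\rm sym}-\Lambda^{\rm asym}$ is a constant that is at least $2\log(1/p_{\max})$. Substitution in (9) gives the claim.

**Part 3.** Let $\sigma$ take its symmetric value. If $\sigma=0$, the two exponents coincide. Otherwise, $t\pi/(1+\sigma)$ is the convex combination of $(t\pi_kp_k)_k$ and $(t\pi_k(1-p_k)/\sigma)_k$ with coefficients $1/(1+\sigma)$ and $\sigma/(1+\sigma)$. For $0\le t\le1$, both vectors lie in the domain of $r$. Since $r$ is concave and nonnegative,

$$R^{\rm sym}(t)\ge\frac{r\big((t\pi_kp_k)_k\big)}{1+\sigma}\ge\frac{R^{\rm asym}(t)}{1+\sigma}.$$

The second inequality is Jensen's inequality over $q$. The function $\Psi$ is increasing and concave, with $\Psi(0)=0$. Hence $(1+\sigma)\Psi(R^{\rm sym}(t))\ge\Psi(R^{\rm asym}(t))$. Dividing by $t$ and integrating proves the claim. ∎
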